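# A Three-Point Criterion for Monotone Lipschitz Extension from Arbitrary Planar Sets, and the Failure of Finiteness in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection methods for variational inequalities use an operator that is monotone and Lipschitz continuous, often outside the set on which these properties are known. Either property alone can be extended to the whole space, but in general the two together cannot. We solve the joint extension problem in the plane, up to an absolute factor in the Lipschitz constant. An operator on an arbitrary subset of $\mathbb R^2$ has a monotone Lipschitz extension if and only if its restrictions to at most three points have such extensions with uniformly bounded constants. For a monotone operator this is one explicit inequality, and three cannot be replaced by two. In every dimension $d\ge4$, no fixed number of points controls the Lipschitz constant of the extension. Dimension three remains open.

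**Keywords:** monotone mapping; Lipschitz extension; variational inequalities; finiteness principle; interpolation conditions

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $\mathbb H$, and let $F:\mathcal C\to\mathbb H$. The variational inequality problem asks for a point

$$u^*\in\mathcal C\quad\text{with}\quad\langle F(u^*),y-u^*\rangle\ge0\quad\text{for all }y\in\mathcal C.\tag{1}$$

Most projection methods for (1) rest on two hypotheses:

(a1) $F$ is monotone: $\langle F(u_1)-F(u_2),u_1-u_2\rangle\ge0$;

(a2) $F$ is $L$-Lipschitz: $|F(u_1)-F(u_2)|\le L|u_1-u_2|$.

The subgradient extragradient method of Censor et al. [2] saves a projection onto $\mathcal C$ by letting its iterates leave $\mathcal C$. Wairojjana et al. [1] combined it with a viscosity step and a self-adaptive step size. Their theorem assumes (a1) and (a2) on $\mathcal C$, while its proof also applies them at iterates that may be infeasible (see (3) and (21) in [1]).

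This raises the following question. *When is an operator on a set $E$ the restriction of one that is monotone and Lipschitz everywhere?* For finite $E$, this is the interpolation problem behind the worst-case analysis of extragradient methods [10].

Each property can be extended on its own. Kirszbraun [3] proved this for Lipschitz maps, and Minty's theory [4] gives maximal monotone extensions, which may be set-valued. Constructive versions appear in [5–7]. For smooth convex functions, conditions on pairs of points decide extendability [8,9].

For (a1) and (a2) together, Ryu et al. [10, Proposition 3] found three points in the plane that satisfy both pairwise conditions but admit no extension. Stronger necessary conditions are derived in [11], and bilinearly coupled saddle functions are treated in [12]. In other extension problems, *finiteness principles* state that it suffices to test a bounded number of points at a time, at the price of a constant factor [13,14]. We know of no published principle of this kind for monotone Lipschitz operators.

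In this article we prove one in the plane. The criterion is that, for all $u_1,u_2,u_3\in E$ and $s\in[0,1]$,

$$\begin{aligned}|F(u_3)-(1-s)F(u_1)-sF(u_2)|\le{}&L\,|u_3-(1-s)u_1-su_2|\\&+2\sqrt{Ls(1-s)\langle F(u_1)-F(u_2),u_1-u_2\rangle}.\end{aligned}\tag{2}$$

Theorem 1 shows that (2) is necessary for a monotone $L$-Lipschitz extension. Conversely, a monotone operator on any $E\subset\mathbb R^2$ that satisfies (2) has a monotone $KL$-Lipschitz extension, where $K$ is an absolute constant that we do not compute. No convexity, regularity or strong monotonicity is assumed. Theorem 2 shows that no finiteness principle holds in dimension four or higher. We do not settle dimension three.

Section 2 collects notation and standard facts. Section 3 contains the construction and the planar theorem. Section 4 gives examples and the four-dimensional counterexample.

## 2. Background

For $z=(x,p)\in\mathbb V=\mathbb R^2\times\mathbb R^2$, write $x(z)=x$, $p(z)=p$ and $a(z)=x+p$. Put

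$$[z,z']=\langle x,p'\rangle+\langle x',p\rangle,\qquad q(z)=[z,z]=2\langle x,p\rangle .$$

For $a\in\mathbb R^2$ let $\hat a=(a/2,a/2)$. With $z_+=\widehat{a(z)}$ and $z_-=z-z_+$, we have $q(z)=|z_+|^2-|z_-|^2$. The segment joining $z$ and $z'$ is denoted by $\overline{zz'}$.

A subset of $\mathbb V$ is *monotone* if $q(z-z')\ge0$ on it. A *Minty graph* is a monotone set $w(\mathbb R^2)$, where $a(w(a))=a$ for all $a$. Its increments satisfy

$$|\Delta w_-|\le|\Delta w_+|,\qquad\langle\Delta x,\Delta a\rangle=|\Delta x|^2+\tfrac12q(\Delta w).\tag{3}$$

In particular, $a\mapsto x(w(a))$ is monotone and $1$-Lipschitz.

All measures on $\mathbb V$ below have finite support, and $\bar\mu=\int z\,d\mu$. For a signed measure of mass one, put $g(\mu)=\frac12\iint q(z-z')\,d\mu\,d\mu$. Expanding $q$ gives

$$\int q(z-c)\,d\mu=g(\mu)+q(\bar\mu-c),\qquad g\Big(\frac{\mu+\nu}2\Big)=\frac{g(\mu)+g(\nu)}2+\frac{q(\bar\mu-\bar\nu)}4.\tag{4}$$

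**Lemma 1** ([4]). *A continuous strongly monotone map $\mathbb R^d\to\mathbb R^d$ is a bijection.*

An *affine dependence* of points $y_1,\dots,y_n$ is a vector $t$ with $\sum t_k=0$ and $\sum t_ky_k=0$. A *circuit* is a nonzero dependence of minimal support. It is determined by its support up to a scalar.

**Lemma 2** ([17]). *Every affine dependence $t$ of $n$ points is a sum of at most $n$ circuits $\gamma$, each satisfying $|\gamma_k|\le|t_k|$ for all $k$.*

**Lemma 3.** *Let $y,z$ lie on a Minty graph $w(\mathbb R^2)$. The points $y_t=w((1-t)a(y)+ta(z))$, $0\le t\le1$, which form the **arc** from $y$ to $z$, satisfy*

$$|y_t-(1-t)y-tz|^2\le t\,q(y-z),\qquad q(y_t-y)\le t\,q(y-z),\qquad q(y_t-y_{t'})\le q(y-z).$$

**Proof.** The vector $u=y_t-(1-t)y-tz$ has $u_+=0$. By (4),

$$(1-t)q(y_t-y)+t\,q(y_t-z)+|u|^2=t(1-t)q(y-z).$$

This gives the first two bounds. Applying the second bound twice gives the third. □

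## 3. Construction and Corresponding Extension Theorem

The basic tool is a variational extension with a penalty $\psi$. For $\psi=0$ it is modelled on the explicit extensions in [5–7], and the last inequality in (iv) has the form of Wells's condition [15].

**Lemma 4.** *Let $S\subset\mathbb V$ be nonempty, compact and monotone, and let $\psi:S\to[0,\infty)$ be continuous. For $a\in\mathbb R^2$, the minimum*

$$r^2=\min_\mu\Big\{g(\mu)+2|\hat a-\bar\mu_+|^2+2\Big(\int\psi\,d\mu\Big)^2\Big\}\tag{5}$$

*over probability measures on $S$ is attained by a measure $\mu$ with at most seven atoms. The quantities*

$$e=\hat a-\bar\mu_+,\qquad m=\int\psi\,d\mu,\qquad w=\bar\mu+e,\qquad c=\bar\mu+2e$$

*depend only on $a$. If primes refer to a second point $a'$, then:*

(i) *The function $\xi(z)=q(z-c)+4m\psi(z)-r^2-2|e|^2-2m^2$ is nonnegative on $S$ and vanishes at the atoms of $\mu$.*

(ii) *$|e-e'|^2+2(m-m')^2\le q(w-w')$. In particular, $w(\mathbb R^2)$ is a Minty graph.*

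(iii) *If $z\in S$, $\psi(z)=0$ and $a=a(z)$, then $w=z$, $e=0$ and $m=r=0$.*

(iv) *If $\psi=0$, then $\int\xi\,d\mu'\le2q(w-w')$ and $\big|r'^2-r^2-2[e+e',w'-w]\big|\le q(w-w')$.*

**Proof.** The functional in (5) equals

$$\int q\,d\mu+|\bar\mu|^2-4\langle\hat a,\bar\mu\rangle+2|\hat a|^2+2m^2 .$$

It is a convex function of $(\bar\mu,m,\int q\,d\mu)$, which ranges over a compact convex subset of $\mathbb R^6$, and it is strictly convex in $(\bar\mu,m)$. This gives existence and the stated uniqueness. Carathéodory's theorem bounds the number of atoms.

Statement (i) is the first-order optimality condition. By (4),

$$0\le\int\xi\,d\mu'=q(w-w')-|e-e'|^2-2(m-m')^2+\big(r'^2-r^2-2[e+e',w'-w]\big).$$

The last bracket changes sign when $a$ and $a'$ are exchanged, which proves (ii) and (iv). In case (iii), the nonnegative functional vanishes at $\delta_z$. □

---

**Construction 1** (Extension from a finite planar set)

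**Step 0:** Let $G\subset\mathbb V$ be the graph of a monotone operator on a finite nonempty set, satisfying (2) with $L=1$. Put $D=\max_{z,z'\in G}q(z-z')$ and $\kappa=10^{-3}$.

**Step 1:** Apply Lemma 4 with $S=G$ and $\psi=0$. This gives functions $w,e,r$ of $a$ and a Minty graph $M=w(\mathbb R^2)\supset G$. For $y\in M$, write $\mu_y,e_y,c_y,\xi_y,r_y$ for the objects attached to $a(y)$.

**Step 2:** For $i=1,2,3$, define the *bands* and *levels*

$$B_i=\{y\in M:\log r_y^2\in\kappa(3\mathbb Z+i+[0,1])\},\qquad N_i=\{y\in M:\log r_y^2\in\kappa(3\mathbb Z+i+2)\},$$

and the penalty

$$\psi_i(y)=\min\Big\{r_y,\ |e_y|+\inf_{z,z'\in N_i}\Big(\sqrt{q(z-z')}+\operatorname{dist}(y,\overline{zz'})\Big)\Big\}.\tag{6}$$

**Step 3:** Apply Lemma 4 with the penalty $\psi_i$ on

$$S_i=\{y\in B_i\cup N_i:r_y^2\le D\}\cup\{y\in M:r_y=0\},$$

obtaining $w_i,e_i,m_i$. Put

$$\rho=|e|+\sum_{i=1}^3\big(|w_i-w|+|e_i|+m_i\big).$$

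**Step 4:** Let $w^*(a)$ be the mean of $w$ over the disc with centre $a$ and radius $2A\rho(a)$. Put

$$\bar w=\tfrac14(w+w_1+w_2+w_3),\qquad\tilde w=(1-\varepsilon)\bar w+\varepsilon w^*.$$

The absolute constants $A$ and $\varepsilon$ are fixed below.

---

**Remark 1.** By (5), $r$ is a $1$-Lipschitz function of $a$ that tends to infinity with $|a|$. Hence $S_i$ is compact and $\psi_i$ is continuous. Also $G\subset S_i$ and $\psi_i=0$ on $G$. Therefore $\rho(a(z))=0$ and $\tilde w(a(z))=z$ for all $z\in G$.

The graph $M$ may have steep pieces. The next lemma shows that they are no taller than a multiple of $\rho$, so that Step 4 can smooth them away.

**Lemma 5.** *There is an absolute constant $A$ such that all points $w=(x,p)$ and $w'=(x',p')$ of $M$ satisfy*

$$|p-p'|\le A\big(|x-x'|+\rho(a(w))\big).\tag{7}$$

**Proof.** Suppose not, and take a sequence of sets $G$ and pairs $w,w'$ violating (7) with $A\to\infty$. Dilations of $\mathbb V$ preserve (2) and only translate the pattern of bands and levels along the axis $\log r^2$. We may therefore assume

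$$|p-p'|=1,\qquad|x-x'|+\rho(a(w))=o(1).$$

All objects below depend on the index of the sequence. The symbols $\lesssim$, $\asymp$ and $O$ involve constants independent of this index, and $o$ refers to its limit. We pass to subsequences when distinguishing cases.

Write $\mu,e,c,\xi,r$ for the objects of Step 1 at $w$, and use primes at $w'$. Put

$$R=r^2,\qquad Q(y)=q(y-w)+q(y-w'),\qquad\mathcal D(\pi)=\int(\xi+\xi')\,d\pi .$$

Lemma 4 gives

$$q(w-w')+|e|+|e'|+|r'^2-R|+\mathcal D(\mu+\mu')=o(1),\tag{8}$$

and, for $y\in M$,

$$\mathcal D(\mu_y)\le2Q(y),\qquad\int\xi_y\,d(\mu+\mu')\le2Q(y),\qquad|e_y|\le\sqrt{Q(y)}+o(1).\tag{9}$$

The vector $v=c'-c$ has $|x(v)|=o(1)$ and $|p(v)|=1+o(1)$. Let $X(z)$ be the component of $x(z)$ orthogonal to $p(v)$. It is a scalar, and this is where the dimension is used.

The function $\xi-\xi'$ equals $2[v,\cdot\,]$ plus a constant. Hence every signed measure $\theta$ of mass zero on $G$ satisfies $2|[v,\bar\theta]|\le\mathcal D(|\theta|)$, and so

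$$|x(\bar\theta)|\le|X(\bar\theta)|+\mathcal D(|\theta|)+o(|\bar\theta|).\tag{10}$$

If $\theta=\sum\vartheta_j\delta_{z_j}$ has three terms, then (2) and (10) give

$$|\bar\theta|\lesssim|X(\bar\theta)|+\mathcal D(|\theta|)+\Big(\sum_{j<k}|\vartheta_j\vartheta_k|\,q(z_j-z_k)\Big)^{1/2}.\tag{11}$$

For two terms the square root can be omitted, by (2) with $s=0$.

**Claim 1:** *Let $\pi_1,\pi_2$ be probability measures on $G$ with at most seven atoms each, and let $\pi=(\pi_1+\pi_2)/2$. Then*

$$|\bar\pi_1-\bar\pi_2|\lesssim|X(\bar\pi_1-\bar\pi_2)|+\mathcal D(\pi)+\sqrt{g(\pi)}.$$

List the atoms $z_k$ of both measures with their weights $\lambda_k$. Let $z_0$ be a heaviest atom of $\pi_1$, and let $z_1$ maximize $\lambda_k|X(z_k-z_0)|$. Then

$$\lambda_k(z_k-z_0)=t_k\lambda_1(z_1-z_0)+\zeta_k,\qquad|t_k|\le1,\quad X(\zeta_k)=0.\tag{12}$$

Here $\zeta_k=\bar\theta_k$ for a three-term measure of mass zero with $|\theta_k|\lesssim\pi$. By (11), $|\zeta_k|\lesssim\mathcal D(\pi)+\sqrt{g(\pi)}$. Up to a signed sum of the $\zeta_k$, the vector $\bar\pi_1-\bar\pi_2$ equals $t\lambda_1(z_1-z_0)$ with $|t|\le14$. The two-term case of (11) proves the claim.

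From now on, $z_0,z_1,\lambda_1$ are those obtained for $\pi_1=\mu$ and $\pi_2=\mu'$.

**Claim 2:** *We have $r\gtrsim1$. Moreover, there is $b\in(0,1)$ with $b\asymp\lambda_1$ and $1-b\gtrsim1$ such that $z_*=z_0+b(z_1-z_0)$ and $\ell=b(1-b)(z_1-z_0)$ satisfy*

$$b(1-b)q(z_1-z_0)=(1+o(1))R,\qquad r\lesssim|\ell|\lesssim|X(\ell)|,$$

$$X(\bar\mu-z_*)=0,\qquad|c-z_*|\lesssim r,\qquad|x(c-z_*)|=o(r).$$

By (4) and (8), $g((\mu+\mu')/2)=R+o(1)$. Since $|\bar\mu-\bar\mu'|=1+o(1)$ and $X(\bar\mu-\bar\mu')=o(1)$, Claim 1 gives $r\gtrsim1$.

Sum (12) over the atoms of $\mu$, and put $b=\lambda_1\sum t_k$, so that $|b|\le7\lambda_1$. Then $c-z_*=\sum\zeta_k+2e$. The second line of the claim follows from (10) and the bound on $\zeta_k$. In particular, $q(c-z_*)=o(R)$.

Since $\xi(z_0)=0$, formula (4) gives, for $z\in G$ and real $t$,

$$t\,\xi(z)=t(1-t)q(z-z_0)+q\big(z_0+t(z-z_0)-c\big)-R-2|e|^2.\tag{13}$$

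Take $z=z_1$ and $t=b$. The left side is $o(1)$ by (8), so $b(1-b)q(z_1-z_0)=(1+o(1))R$. Thus $0<b<1$. Because $\lambda_1q(z_1-z_0)\lesssim R$, we get $b(1-b)\gtrsim\lambda_1$, which gives the bounds on $b$.

Finally, $R\le q(c-z_0)\lesssim|\ell|^2+r|\ell|+o(R)$, so $|\ell|\gtrsim r$. The two-term case of (11) gives $|\ell|\lesssim|X(\ell)|+o(1)$. This proves the claim.

Every $z\in\mathbb V$ can now be written uniquely as

$$z=z_*+\sigma(z)\ell+\zeta(z),\qquad X(\zeta(z))=0.$$

The affine maps $\sigma$ and $\zeta$ have Lipschitz constants $O(1/r)$ and $O(1)$, respectively. Also $|\sigma\ell|=o(1)$ at $w,w',\bar\mu$ and $\bar\mu'$.

For $|\sigma|\le3/4$, let $\pi_\sigma$ be the probability measure on $\{z_0,z_1\}$ with barycentre $z_*+\sigma\ell$. Its weights are $\asymp1$ and $\asymp\lambda_1$, so $\pi_\sigma\lesssim\mu+\mu'$. Moreover,

$$g(\pi_\sigma)=(1+o(1))R\,\phi(\sigma),\qquad\phi(\sigma)=(1+(1-b)\sigma)(1-b\sigma).$$

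Choose $i$ with $w\in B_i$, and abbreviate $B=B_i$, $N=N_i$ and $\psi=\psi_i$.

**Claim 3:** *If $y\in M$ and $|\sigma(y)|\le1/2$, then $|\zeta(y)|\lesssim r+Q(y)$. If also $Q(y)=o(r)$, then*

$$r_y^2=\big(\phi(\sigma(y))+o(1)\big)R,\qquad g\big((\pi_{\sigma(y)}+\mu_y)/2\big)\lesssim R,\tag{14}$$

*and $y\in N$ implies $|\sigma(y)|\ge\kappa/5$.*

Write $\sigma,\zeta,Q$ for the values at $y$. Integrating $\xi_y$ against $\pi_\sigma$ and using (9), we obtain

$$r_y^2=g(\pi_\sigma)+q(\zeta+e_y)+O(Q)+o(1).\tag{15}$$

Since $\bar\mu_y-\bar\pi_\sigma=\zeta-e_y$, (9) and (10) give

$$|x(\zeta)|+|e_y|\lesssim Q_1+o(|\zeta|),\qquad Q_1=Q+\sqrt Q+o(1).$$

Hence $|q(\zeta\pm e_y)|\lesssim Q_1|\zeta|+Q_1^2+o(|\zeta|^2)$. Using (4), (15) and $g(\mu_y)\le r_y^2$, we get

$$g\big((\pi_\sigma+\mu_y)/2\big)\lesssim R+Q_1|\zeta|+Q_1^2+o(|\zeta|^2).$$

Claim 1 now yields $|\zeta|\lesssim r+Q$. If $Q=o(r)$, then $Q_1=o(r)$, and (14) follows. For $y\in N$ we have $|\log r_y^2-\log R|\ge\kappa$, while $|(\log\phi)'|\le4$. This proves the last assertion.

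The next claim is the main use of (2). It removes the term $r$ from the bound in Claim 3.

**Claim 4:** *If $y\in M$, $\kappa/5\le|\sigma(y)|\le1/2$ and $Q(y)=o(r)$, then*

$$1+|\zeta(w)|+|\zeta(y)|\lesssim Q(y).$$

Write $Q=Q(y)$. For each atom $z_k$ of $\mu$, $\mu'$ or $\mu_y$, with weight $\lambda_k$, now write

$$\lambda_k(z_k-z_0)=t_k\ell+\zeta_k,\qquad X(\zeta_k)=0.$$

Then $\zeta_k=\bar\theta_k$, where

$$\theta_k=\lambda_k(\delta_{z_k}-\delta_{z_0})-t_kb(1-b)(\delta_{z_1}-\delta_{z_0}).$$

We first show that $|t_k|\lesssim1$. For atoms of $\mu$ and $\mu'$ this follows from the choice of $z_1$. Consider an atom of $\mu_y$ with $|t_k|\ge1$. Then $|\theta_k/t_k|\lesssim\pi_{\sigma(y)}+\mu_y$. By (10), (11) and (14), the vector $\zeta_k/t_k$ has norm $O(r)$ and $x$-part $o(r)$. For $t=\lambda_k/((1-b)t_k)$ we have

$$z_0+t(z_k-z_0)-c=z_*-c+\frac{\zeta_k}{(1-b)t_k},$$

and the value of $q$ at this vector is $o(R)$. Also $|t|\xi(z_k)\lesssim Q=o(R)$. By (13) and (14),

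$$R\lesssim|t|\,q(z_k-z_0)\lesssim R/|t_k|.$$

So $|t_k|\lesssim1$, and therefore $|\theta_k|\lesssim\mu+\mu'+\mu_y$ for all $k$.

Put $P=\max_k|\zeta_k|$. The vectors $\zeta(\bar\mu)$, $\zeta(\bar\mu')$ and $\zeta(\bar\mu_y)$ are sums of the $\zeta_k$, and the first two are at distance $1+o(1)$. Hence $P\gtrsim1$. By (9) and (10),

$$|[\zeta_k,\zeta_j]|+|[\zeta_k,e]|+|[\zeta_k,e_y]|\lesssim H,\qquad H=(Q+\sqrt Q)P+o(P^2).\tag{16}$$

The function $f_k(z)=\int q(z'-z)\,d\theta_k(z')$ is affine, with linear part $-2[\zeta_k,\cdot\,]$. By (8) and (9), its values

$$f_k(c)=\int\xi\,d\theta_k,\qquad f_k(c_y)=\int\xi_y\,d\theta_k$$

are $O(H)$. By (16), $f_k$ is then $O(H)$ at $z_*$ and at $z_*+\sigma(\bar\mu_y)\ell$. Since $|\sigma(\bar\mu_y)|\ge\kappa/5-o(1)$, it follows that

$$|[\zeta_k,\ell]|+|f_k(z_0)|\lesssim H .$$

Using (16) again, we obtain $\lambda_j|f_k(z_j)|\lesssim H$ for every atom $z_j$.

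Write $\theta_k=\sum\vartheta_j\delta_{z_j}$, with three terms. The three numbers $\vartheta_jf_k(z_j)$ are the pairwise sums of the three products $\vartheta_j\vartheta_lq(z_j-z_l)$. So each product is $O(H)$, and (11) gives $P\lesssim Q+o(1)+\sqrt H$. Thus $1\lesssim P\lesssim Q+\sqrt Q$. This forces $Q\gtrsim1$ and $P\lesssim Q$, which proves the claim.

Call $z\in M$ an *exit point* if $z\in N$ or $|\sigma(z)|\ge1/4$.

**Claim 5:** *Let $z$ be an exit point with $\beta:=Q(z)/(1+|\sigma(z)|)=o(r)$. Then there is $z^*\in N$ such that $\sigma(z^*)$ has the sign of $\sigma(z)$, $\kappa/5\le|\sigma(z^*)|\le1/2$, and $Q(z^*)\lesssim\beta$.*

If $|\sigma(z)|<1/4$, take $z^*=z$ and use Claim 3. Otherwise consider the arc $y_t$ from $w$ to $z$, for $0\le t\le1/(4|\sigma(z)|)$. Lemma 3 gives

$$q(y_t-w)\lesssim\beta,\qquad y_t-w=t(z-w)+O(\sqrt\beta).$$

Since $2|[z-w,w'-w]|\le Q(z)+o(1)$, we obtain

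$$Q(y_t)\lesssim\beta+\sqrt\beta+o(1)=o(r),\qquad\sigma(y_t)=t\sigma(z)+o(1).$$

Write $\phi(\sigma)=1+\phi_1\sigma-\phi_2\sigma^2$, where $\phi_1^2+4\phi_2=1$. If $|\phi-1|\le1/400$ at both $1/8$ and $1/4$, then $\phi_2\le0.24$ and $|\phi_1|\le0.07$, which is impossible. The same argument applies at $-1/8$ and $-1/4$.

By (14), $\log r_{y_t}^2$ therefore moves more than $2\kappa$ away from $\log R$. So this part of the arc contains a point $z^*\in N$. Claims 3 and 4 give $|\sigma(z^*)|\ge\kappa/5$ and $Q(z^*)\gtrsim1$. Hence $\beta\gtrsim1$ and $Q(z^*)\lesssim\beta$.

**Claim 6:** *Let $y\in B$ satisfy $|\sigma(y)|\le1/4$, $Q(y)=o(r)$ and $\psi(y)=o(1)$. Then there are exit points $z,z'$ with $Q(z)+Q(z')\lesssim Q(y)$ such that $\sigma(z)-\sigma(y)$ and $\sigma(z')-\sigma(y)$ have opposite signs and absolute values $\gtrsim1$.*

We begin with an auxiliary estimate. Suppose that $z\in M$ satisfies

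$$|\sigma(z)|\le\tfrac12,\qquad Q(z)+r_z^2\lesssim R,\qquad|e_z|=o(1).$$

If $|u|=o(1)$ and $q(z+u-z_j)\ge-o(1)$ for $j=0,1$, then

$$|[\ell,u]|\lesssim R.\tag{17}$$

To see this, let $h$ be $z$ or $z+u$. Claim 3 and (15) give $|\zeta(h)|+|q(\zeta(h))|\lesssim R$. Applying (4) to $\pi_{\sigma(h)}$, we get

$$|q(h-z_0)|+\lambda_1|q(h-z_1)|\lesssim R.$$

The identity $2[z_1-z_0,h-z_0]=q(z_1-z_0)+q(h-z_0)-q(h-z_1)$ then gives $|[\ell,h-z_0]|\lesssim R$. Subtracting the two cases proves (17). By Lemma 4(i), $u=e_z$ is an admissible choice.

Now $r_y\asymp r$ by (14). So (6) shows that $|e_y|=o(1)$, and that $y$ is within $o(1)$ of a segment whose endpoints lie in $N$ and have a difference with $q=o(1)$. By Lemma 3, the arc joining these endpoints passes within $o(1)$ of $y$.

From there, follow the arc in each direction until it first meets $N$ or $\{|\sigma|=1/2\}$. This gives exit points $z,z'$ with $r_z\asymp r_{z'}\asymp r$. By Lemma 3, after relabelling,

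$$q(z-z')=o(1),\qquad y+u=\lambda z+(1-\lambda)z',\qquad|u|=o(1),\qquad\tfrac12\le\lambda\le1 .$$

Formula (4) gives $q(z-y)=o(1)$, and hence $|e_z|=o(1)$. Since also $q(z-y-u)=o(1)$,

$$[u,z-y]=o(1).\tag{18}$$

A second use of (4) gives

$$\lambda Q(z)+(1-\lambda)Q(z')=Q(y)+2[u,2y-w-w']+o(1).\tag{19}$$

By (4) and the monotonicity of $M$, we have $q(y+u-z_j)\ge-o(1)$ for $j=0,1$. So (17) applies at $y$, and (19) gives $Q(z)\lesssim R$. We may now apply (17) to $e_y$ at $y$ and to $e_z$ at $z$. Lemma 4(iv) and Claim 3 yield

$$|r_z^2-r_y^2|\lesssim|\sigma(z)-\sigma(y)|R+o(R).$$

If $z\in N$, the left side is $\gtrsim R$, because $y\in B$. Otherwise $|\sigma(z)|=1/2$. In both cases $|\sigma(z)-\sigma(y)|\gtrsim1$. Since $\sigma$ is affine, $1-\lambda\gtrsim1$, and $\sigma(z')-\sigma(y)$ has the opposite sign and absolute value $\gtrsim1$.

Put

$$\Theta=Q(z)+Q(z'),\qquad Z=1+|\zeta(w)|+|\zeta(z)|+|\zeta(z')|.$$

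Then $|\zeta(y)|\lesssim Z$, and (18) gives $[u,\ell]=o(Z)$. By (19),

$$\Theta\lesssim Q(y)+o(Z).$$

Claim 3 gives $Z\lesssim r+\Theta$, so $\Theta=o(r)$. Hence $|\sigma(z)|,|\sigma(z')|\ge\kappa/5$, and Claim 4 improves the bound to $Z\lesssim\Theta$. Therefore $\Theta\lesssim Q(y)$, as claimed.

**Conclusion.** We have $R\le D/2+o(1)$ and $R\gtrsim1$, so $w\in S_i$. Let $\nu$ be the minimizing measure of Step 3 for $(S_i,\psi)$ at $a(w)$. Because $\rho(a(w))=o(1)$,

$$\bar\nu=w+o(1),\qquad\int\psi\,d\nu=o(1).$$

Lemma 4(i), evaluated at $w$, gives $g(\nu)=o(1+\psi(w))$. By (4),

$$\gamma:=\int Q\,d\nu=o(1+\psi(w))=o(r).\tag{20}$$

We next find points $z^\pm\in N$ with

$$\kappa/5\le\pm\sigma(z^\pm)\le1/2,\qquad Q(z^\pm)\lesssim\gamma.\tag{21}$$

An atom $y$ of $\nu$ with weight $\gtrsim1$ has $Q(y)\lesssim\gamma$ and $\psi(y)=o(1)$. If also $|\sigma(y)|\le1/4$, then $r_y>0$ by (14), so $y\in B\cup N$. Consider a heaviest atom of $\nu$.

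**Case 1:** It has $\sigma=o(1)$. By Claim 3 it lies in $B$. Claim 6 gives exit points on both sides of $\sigma=0$, and Claim 5 gives (21).

**Case 2:** It has $|\sigma|\gtrsim1$. Since $\int\sigma\,d\nu=o(1)$, for each sign there is an atom $y$, of weight $\lambda$, with $\pm\lambda\sigma(y)\gtrsim1$. If $y$ is an exit point, Claim 5 applies with $\beta\lesssim\lambda Q(y)\le\gamma$. Otherwise $\lambda\gtrsim1$ and $y\in B$. Claim 6 then gives an exit point on the same side as $y$, and Claim 5 applies to it. Again (21) follows.

By (21) and Claim 4, $1+|\zeta(w)|+|\zeta(z^\pm)|\lesssim\gamma$. The point of $\overline{z^-z^+}$ with $\sigma=0$ is therefore within $O(\gamma)$ of $w$, and both of its barycentric weights are $\gtrsim1$. By (4), $q(z^+-z^-)\lesssim\gamma^2$.

Definition (6) now gives $\psi(w)\lesssim\gamma$. Since $\gamma\gtrsim1$, (20) becomes $\gamma=o(\gamma)$, a contradiction. □

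**Theorem 1.** *There is an absolute constant $K$ with the following property. For every $E\subset\mathbb R^2$, every $F:E\to\mathbb R^2$ and every $L>0$, each statement below implies the next.*

(i) *$F$ has a monotone $L$-Lipschitz extension to $\mathbb R^2$.*

(ii) *Every restriction of $F$ to at most three points has such an extension.*

(iii) *$F$ is monotone and satisfies (2).*

(iv) *$F$ has a monotone $KL$-Lipschitz extension to $\mathbb R^2$.*

**Proof.** Dividing $F$ by $L$, we may take $L=1$. Clearly (i) implies (ii).

Assume (ii). Then $F$ is monotone. Let $T$ be a monotone $1$-Lipschitz extension from $\{u_1,u_2,u_3\}$, and put

$$\bar u=(1-s)u_1+su_2,\qquad\bar p=(1-s)F(u_1)+sF(u_2).$$

By Lemma 1, applied to $I+T$, there is $h$ with $T(\bar u-h)=\bar p+h$. Averaging the monotonicity inequalities between $\bar u-h$ and $u_1,u_2$ gives

$$|h|^2\le s(1-s)\langle F(u_1)-F(u_2),u_1-u_2\rangle.$$

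Also $|F(u_3)-\bar p|\le|u_3-\bar u|+2|h|$. This proves (iii).

Assume (iii). Since $F$ is Lipschitz and $E$ is separable, the Arzelà–Ascoli theorem reduces (iv) to finite nonempty $E$. Run Construction 1 with $A$ from Lemma 5. All the maps in Step 4 are Lipschitz and have $+$ part $\hat a$.

**Claim 1:** *For small $\varepsilon$, the set $\tilde w(\mathbb R^2)$ is monotone.*

With $w_0=w$, increments between two points satisfy

$$q(\Delta\bar w)=\frac14\sum_{j=0}^3q(\Delta w_j)+\frac1{16}\sum_{j<k}|\Delta w_j-\Delta w_k|^2\ge c_1|\Delta\rho|^2,\tag{22}$$

by Lemma 4(ii), where $c_1>0$ is absolute. Let $h$ be uniformly distributed on the unit disc. Since $h$ has mean zero, (3) and Jensen's inequality give

$$|\Delta w^*_-|^2\le\tfrac12\,\mathbb E\,|\Delta a+2A\,\Delta\rho\,h|^2\le|\Delta\hat a|^2+2A^2|\Delta\rho|^2.$$

The form $q$ is concave when the $+$ part is fixed. Hence

$$q(\Delta\tilde w)\ge\big((1-\varepsilon)c_1-2A^2\varepsilon\big)|\Delta\rho|^2\ge0 .$$

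**Claim 2:** *For small $\varepsilon$, the map $\tilde x=x\circ\tilde w$ is strongly monotone with an absolute constant.*

Write $x,\bar x,x^*$ for the $x$-parts of $w,\bar w,w^*$. Fix a point $a$ at which these maps and $\rho$ are differentiable, and a unit vector $h$. We show that

$$\langle\partial_hx^*,h\rangle\ge c_2-2A|\partial_h\rho|\tag{23}$$

for an absolute $c_2>0$.

If $\rho(a)=0$, then $\partial_h\rho=0$ and $\partial_hx^*=\partial_hx$. By (3) and (7), $\langle\partial_hx,h\rangle\ge(1+A)^{-2}$.

Otherwise put $s=2A\rho(a)$, and let $x_s$ denote the mean of $x$ over discs of the fixed radius $s$. Then

$$\langle\partial_hx_s(a),h\rangle=\frac1{\pi s^2}\int_{-s}^s\langle x(a_t^+)-x(a_t^-),h\rangle\,dt,\qquad a_t^\pm=a+th^\perp\pm\sqrt{s^2-t^2}\,h.$$

The integrand is nonnegative. By (7), $|x(a+sh)-x(a)|\ge s/(2+2A)$. By (3), the integrand is therefore also at least $s/(2+2A)^2-4|t|$. So the left side is bounded below by a positive absolute constant. The disc mean is $1$-Lipschitz in the radius, and (23) follows.

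By (3) and (22), $\langle\partial_h\bar x,h\rangle\ge\frac{c_1}2|\partial_h\rho|^2$. For a small absolute $\varepsilon\le1/2$, we conclude that almost everywhere

$$\langle\partial_h\tilde x,h\rangle\ge\frac{c_1}4|\partial_h\rho|^2+\varepsilon c_2-2A\varepsilon|\partial_h\rho|\ge\frac{\varepsilon c_2}2 .$$

Since $\tilde x$ is Lipschitz, this proves the claim.

By Lemma 1, $\tilde x$ is a bijection, and its inverse is $2/(\varepsilon c_2)$-Lipschitz. The operator $\tilde x^{-1}-I$ has graph $\tilde w(\mathbb R^2)$. It is monotone by Claim 1 and extends $F$ by Remark 1. □

## 4. Illustrations and the Counterexample in Dimension Four

**Example 1** ([10]). Let $F(0,0)=F(1,0)=0$ and $F(\frac12,0)=(0,\frac12)$. Each two-point restriction extends to a $1$-Lipschitz affine map with skew-symmetric linear part. However, (2) fails for every $L$. So three is the least possible number in Theorem 1.

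**Example 2.** On $\mathcal C=[-1,1]\times[0,1]$, let $F(t,\lambda)=(2\lambda t,-t^2)$, the saddle operator of $\lambda t^2$. It is Lipschitz, and it is monotone because $\langle\Delta F,\Delta u\rangle=(\lambda+\lambda')(t-t')^2$. Inequality (2) fails at $u_{1,2}=(\pm1,0)$, $u_3=0$ and $s=1/2$. Thus (a1) and (a2) on a feasible set are strictly weaker than their global versions. In the plane, (2) is exactly what is missing.

In dimension four we need a sufficient condition for extending small sets. Its proof combines duality with harmonic extension, in the spirit of Ball [16].

**Lemma 6.** *Let $(x_k,p_k)_{k\le n}$ be the graph of a monotone operator on $n$ points of $\mathbb R^d$, and put $q_{kl}=\langle x_k-x_l,p_k-p_l\rangle$. Let $\mathcal T$ be a list of at most $N$ triples $(k,l,\theta)$ with $k\ne l$ and $\theta>0$. Put*

$$\Psi(t)=\max_{\mathcal T}\sqrt{q_{kl}}\,\min\{\theta|t_k|,|t_l|/\theta\},$$

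*with $\Psi=0$ if $\mathcal T$ is empty. Suppose that*

$$\Big|\sum t_kp_k\Big|\le L\Big|\sum t_kx_k\Big|+\sqrt{L/N}\,\Psi(t)\qquad\text{whenever }\sum t_k=0.\tag{24}$$

*Then the operator has a monotone $10L$-Lipschitz extension to $\mathbb R^d$.*

**Proof.** Scale to $L=1$, and put

$$\chi(x,p)=\tfrac18(|p|-|x|)_+^2-\langle x,p\rangle.$$

If $\chi\le0$, then $\langle x,p\rangle\ge0$ and $|p|\le10|x|$. By a diagonal argument, it suffices to extend the operator to each finite set $V\supset\{x_k\}$ with $\chi(\Delta x,\Delta p)\le0$ on all pairs.

The function $\chi$ is convex and coercive in $p$. If there were no such extension, strict separation would give weights $c\ge0$ on the pairs with $\inf_p\sum c\,\chi(\Delta x,\Delta p)>0$. Each term is bounded below, so we may make all the weights positive. We show that this is impossible.

Put $\mathcal E(f,f')=\sum c\,\langle\Delta f,\Delta f'\rangle$. Let $\omega_k:V\to[0,1]$ minimize $\mathcal E(\omega,\omega)$ subject to $\omega(x_l)=\delta_{kl}$. Then $\sum\omega_k=1$, and each $\omega_k$ is $\mathcal E$-orthogonal to functions vanishing at all the $x_l$.

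For $k\ne l$, put $f=\theta\omega_k$, $f'=\omega_l/\theta$ and $h=\min\{f,f'\}$. The increments of $f-h$ and $f'-h$ have nonpositive product, so

$$\min\{|\Delta f|,|\Delta f'|\}^2\le2(\Delta h)^2-2\,\Delta(f-h)\,\Delta(f'-h).$$

Since $h$ vanishes at the data points, summation gives

$$\sum c\,\min\{\theta|\Delta\omega_k|,|\Delta\omega_l|/\theta\}^2\le-2\,\mathcal E(\omega_k,\omega_l).\tag{25}$$

Let $x^0=\sum\omega_kx_k$ and $p^0=\sum\omega_kp_k$. Then $\mathcal E(p^0,x^0)=-\sum_{k<l}q_{kl}\mathcal E(\omega_k,\omega_l)$ is a sum of nonnegative terms. By (24) and (25),

$$\sum c\,(|\Delta p^0|-|\Delta x^0|)_+^2\le2\,\mathcal E(p^0,x^0).$$

Let $x$ be the identity on $V$, and put $e=x-x^0$ and $p=p^0+e$. Then $p$ extends the data, and

$$\sum c\,(|\Delta p|-|\Delta x|)_+^2\le4\,\mathcal E(p^0,x^0)+8\,\mathcal E(e,e)\le8\,\mathcal E(p,x).$$

Thus $\sum c\,\chi\le0$, a contradiction. □

**Theorem 2.** *For every integer $m\ge4$, there are a set $E\subset\mathbb R^4$ of $2^{m+1}$ points and a monotone operator $F:E\to\mathbb R^4$ such that:*

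(i) *for every $n$, each restriction of $F$ to $n$ points has a monotone $490n^6$-Lipschitz extension;*

(ii) *every monotone Lipschitz extension of $F$ has Lipschitz constant at least $m/400$.*

*Consequently, in a Hilbert space of dimension at least four, the implication (ii)$\Rightarrow$(iv) of Theorem 1 fails for every fixed number of points and every constant $K$.*

**Proof.** For $k,l\in\{0,1\}^m$, put

$$\alpha_k=\sum_{j=1}^mk_jm^j,\quad\eta_k=\sum_{j=1}^mk_jm^{2j-1},\quad\beta_l=\sum_{j=1}^ml_jm^{-3j},\quad\pi_l=\sum_{j=1}^ml_jm^{-2j}.$$

Let $\Lambda$ be large in terms of $m$. The set $E$ consists of two clusters:

$$\begin{aligned}u_k&=(0,\ \Lambda\alpha_k,\ 0,\ \eta_k),&F(u_k)&=(\eta_k^2/\Lambda,\ 0,\ 0,\ \eta_k),\\v_l&=(\Lambda,\ \Lambda\beta_l,\ \pi_l/m,\ 0),&F(v_l)&=\big((1-\pi_l^2/m)/\Lambda,\ 0,\ \pi_l,\ 0\big).\end{aligned}$$

The product $\langle\Delta F,\Delta u\rangle$ equals $(\Delta\eta)^2$ within the first cluster, $(\Delta\pi)^2/m$ within the second, and $1$ between the clusters. So $F$ is monotone. Each nonzero difference $\Delta\alpha,\Delta\eta,\Delta\beta,\Delta\pi$ lies between $2/3$ and $4/3$ times its largest term, in absolute value.

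**Claim 1:** *Statement (i) holds.*

Consider the planar points $(0,\alpha_k)$ and $(1,\beta_l)$. For a circuit $\gamma$ of these points, put $\pi(\gamma)=\sum\gamma_l\pi_l$, summed over the second cluster. We show that the support of $\gamma$ contains two points $y,y'$ with

$$|\pi(\gamma)|^2\le36\,|\gamma_y\gamma_{y'}|\,q_{yy'},\tag{26}$$

where $q_{yy'}$ is as in Lemma 6. Up to scaling, there are three kinds of circuit.

**Case 1:** Three points of the first cluster. Then $\pi(\gamma)=0$, and any pair will do.

**Case 2:** Three points $l,l',l''$ of the second cluster. Label them so that $l,l'$ first differ at the index $j$, and $l''$ first differs from both at an index $i<j$. Then

$$\gamma=\frac{\delta_{l'}-\delta_l}{\beta_{l'}-\beta_l}-\frac{\delta_{l''}-\delta_l}{\beta_{l''}-\beta_l}.$$

Here $|\pi(\gamma)|\le3m^j$ and $|\gamma_{l'}\gamma_{l''}|q_{l'l''}\ge\frac14m^{3j-i-1}\ge\frac14m^{2j}$.

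**Case 3:** Two points $k,k'$ of the first cluster that last differ at $i$, and two points $l,l'$ of the second that first differ at $j$. Then

$$\gamma=\frac{\delta_{k'}-\delta_k}{\alpha_{k'}-\alpha_k}-\frac{\delta_{l'}-\delta_l}{\beta_{l'}-\beta_l},\qquad|\pi(\gamma)|\le2m^j.$$

If $i>j$, then $|\gamma_k\gamma_{k'}|q_{kk'}\ge\frac14m^{2i-2}\ge\frac14m^{2j}$. If $i\le j$, then $|\gamma_k\gamma_l|q_{kl}\ge\frac14m^{3j-i}\ge\frac14m^{2j}$. This proves (26).

Now fix $n$ points of $E$. For each of their at most $n^4$ circuit supports, put the triple $(y,y',\sqrt{|\gamma_{y'}/\gamma_y|})$ into $\mathcal T$. Below, $C$ denotes constants that depend only on $m$.

Let $t$ be a zero-sum vector on these points. Write $U$ and $W$ for the corresponding combinations of the points and of their values. The first two coordinates of $U$ are $\Lambda$ times the combination of the planar points. Hence $t=t^0+t^1$, where $t^0$ is an affine dependence of the planar points and $|t^1|\le C|U|/\Lambda$.

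Lemma 2 and (26) give $|\pi(t^0)|\le6n\Psi(t^0)$. The right side of (26) is positive on every circuit, so in the same way $t^0$ contributes at most $C\Psi(t^0)/\Lambda$ to the first coordinate of $W$. The fourth coordinates of $U$ and $W$ agree. Since $\Psi(t^0)\le\Psi(t)+C|t^1|$, for large $\Lambda$ we obtain

$$|W|\le2|U|+7n\Psi(t).$$

Lemma 6 applies with $N=n^4$ and $L=49n^6$.

**Claim 2:** *Statement (ii) holds.*

Let $T$ be a monotone $L$-Lipschitz extension. We may assume $L\le m/4$. For each pair $(k,l)$, put

$$x(s)=(1-s)u_k+sv_l,\qquad p(s)=(1-s)F(u_k)+sF(v_l).$$

By Lemma 1, there is a unique $h(s)$ with $T(x(s)-h(s)/L)=p(s)+h(s)$. Clearly $h(0)=h(1)=0$. For any partition of $[0,1]$, monotonicity gives

$$0\le\sum\frac{\langle\Delta x-\Delta h/L,\ \Delta p+\Delta h\rangle}{\Delta s}=1-\frac1L\sum\frac{|\Delta h|^2}{\Delta s},\tag{27}$$

because the mixed terms telescope.

For $1\le j\le m$, put

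$$\tau_j=\frac1{1+m^{4j}},\qquad s_j=1-\tau_j,\qquad H_j=\frac{|h(s_j)|}{\sqrt{\tau_j}},$$

and let $s_{m+1}=1$ and $H_{m+1}=0$. Since $\tau_{j+1}\le\tau_j/4$,

$$H_j\le\frac{|h(s_{j+1})-h(s_j)|}{\sqrt{s_{j+1}-s_j}}+\frac12H_{j+1}.$$

Together with (27), this gives

$$\sum_{j=1}^mH_j^2\le4L\qquad\text{for every pair }(k,l).\tag{28}$$

Fix $j$. Half of all pairs have $k_j\ne l_j$. Match each such pair with the pair obtained by changing both of these digits.

Since $\tau_jm^j=s_jm^{-3j}$, the two points $x(s_j)$ of matched pairs have the same first two coordinates. Their distance is $\sqrt{2s_j\tau_j}/m$. The third coordinates of the two points $p(s_j)$ differ by $\sqrt{s_j\tau_j}$. Using primes for the matched pair, the Lipschitz property of $T$ gives

$$\sqrt{s_j\tau_j}\le\frac{L\sqrt{2s_j\tau_j}}m+2|h(s_j)|+2|h'(s_j)|.$$

Hence $H_j+H_j'\ge0.3$, and the mean of $H_j^2$ over all pairs is at least $0.01$. Summing over $j$ and comparing with (28), we get $L\ge m/400$.

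Finally, embed $\mathbb R^4$ in any Hilbert space of dimension at least four. Composition with the orthogonal projection transfers monotone Lipschitz extensions in both directions without increasing their constants. Letting $m\to\infty$ with $n$ fixed proves the last assertion. □
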